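\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PX}{\mathbb{P}_{\X}}
\newcommand{\Plo}{\underline{\mathbb{P}}_{\Y}}
\newcommand{\Pup}{\overline{\mathbb{P}}_{\Y}}
\newcommand{\rlo}{\underline{\rho}}
\newcommand{\rup}{\overline{\rho}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Law}{\operatorname{Law}}

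\title{Exact Duality for Distributionally-Robust Learning\\ with Unlabeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Wasserstein distributionally robust learning, unlabeled data can be used to fix the adversary's feature marginal while its label probabilities are held in intervals. Frogner, Claici, Chien and Solomon proved strong duality for this problem with a compact feature space, finitely many labels, an empirical center and semicontinuous data. They left the non-compact case open. We compute the dual value exactly, at every radius above a critical one, for arbitrary Polish feature and label spaces, an arbitrary center, and arbitrary finite Borel losses and costs. For countably many labels and a loss bounded above, there is no gap at any radius. For unbounded losses the formula says precisely when a gap occurs. It never occurs above the critical radius in the original setting with nondegenerate label intervals. There the dual is attained whenever it is finite, without compactness, continuity, moment or growth assumptions. At the critical radius itself the non-compact extension can fail, and we identify the only way in which it does. Our main tool is a Kantorovich duality theorem for any number of marginals and any nonnegative Borel cost that is finite almost everywhere. It extends the two-marginal theorem of Beiglb\"ock and Schachermayer.
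\end{abstract}

\section{Introduction}

A predictor is usually deployed on data whose distribution is not known exactly. Distributionally robust learning (DRL) responds by training against the worst member of a set of plausible distributions, called the decision set. This worst case is normally computed through a dual problem. Every dual feasible point certifies an upper bound on the worst-case risk, and a duality theorem says that nothing is lost by relying on such certificates.

\citet{frogner} observed that a Wasserstein ball alone is often too large a decision set. They kept only those distributions in the ball whose feature marginal is that of the unlabeled data and whose label probabilities lie in given intervals. Their main theorem gives strong duality, and dual attainment under strict feasibility. It assumes a compact feature space, finitely many labels, an empirical center, and an upper semicontinuous loss and cost. These assumptions exclude Gaussian features, regression, smoothed centers, and the objective of their own active learning method. In their conclusion they anticipate an equivalent theorem for non-compact feature spaces.

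In this paper we remove all four assumptions and determine what the dual then computes. Above a critical radius, the dual value is the smallest majorant of the worst-case loss whose slope in the radius is at least a certain growth rate of the loss. The rate is zero for losses bounded above. Under either of two simple conditions, one of which always holds for finitely many labels and an empirical center, the gap vanishes whatever the rate is and a finite dual value is attained. We also settle the non-compact question at the critical radius, where the anticipated theorem has exactly one kind of exception.

With general labels and a general center, the adversary solves a transport problem with three marginals. Its cost is neither semicontinuous nor bounded by integrable functions. To our knowledge, Kantorovich duality for such costs was known only for two marginals. We prove it for any number of marginals, by a construction that completes a partial transport plan at a small additional cost.

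\section{Background}

\subsection{Notation}

All spaces are Polish, and all measures and functions are Borel. We write $\mu(u)=\int u\,d\mu$, with $\mu(u)=-\infty$ whenever $\mu(u^-)=\infty$. As usual, $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. The norm of a signed measure is its total variation, $\wedge$ denotes a minimum, and $\N=\{1,2,\dots\}$. On a product $S=S_1\times\dots\times S_n$, the $j$th marginal of a measure $\pi$ is $\pi_j$. For functions $u_j$ on $S_j$ we put $(\oplus u)(s)=\sum_j u_j(s_j)$.

\subsection{Statistical learning}

Features lie in $\X$, labels lie in $\Y$, and $\Z=\X\times\Y$. A learner chooses a hypothesis $h_\theta$ so as to make its expected loss small. Duality is a statement about one hypothesis at a time. We therefore fix $\theta$ and write $\ell(x,y)\in\R$ for the loss of $h_\theta$ at $(x,y)$.

\subsection{Distributional robustness}

\begin{definition}[Transport cost]
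For $c:\Z\times\Z\to[0,\infty)$ and probability measures $\mu,\nu$ on $\Z$, let $\W_c(\mu,\nu)$ be the infimum of $\pi(c)$ over all couplings $\pi$ of $\mu$ and $\nu$.
\end{definition}

The infimum need not be attained, because $c$ is only Borel. Wasserstein DRL lets an adversary choose $\mu$ subject to $\W_c(\mu,\nu)\le\eps$. We call $\nu$ the center and $\eps\ge0$ the radius. In \citet{frogner} the center is the empirical distribution of the labeled sample.

\subsection{Related work}

For a ball without marginal constraints, general duality theorems are due to \citet{blanchet}, \citet{gao23} and \citet{zhang}. We borrow the Legendre transform in the radius from the last of these papers. Our growth rate is an analogue of the one in \citet{gao23}.

Balls intersected with prescribed marginals were studied by \citet{gao17} and \citet{eckstein}, under semicontinuity and growth conditions. \citet{fanparkxu} allow measurable data in a different model, where each marginal has its own ball. Their dual contains a supremum over couplings, to which they then apply Kellerer's theorem. Transport under additional linear constraints was treated by \citet{zaev} for continuous data. \citet{moameni} recently proved dual attainment for two marginals, a continuous cost bounded by integrable functions, and finitely many bounded continuous constraints. They identify optimal multipliers with subgradients of the value function, as we do.

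For any number of marginals, \citet{kellerer} proved Kantorovich duality when a nonnegative cost is lower semicontinuous, or is Borel and bounded above by a sum of integrable functions. The latter hypothesis persists in recent work on measurable costs, such as \citet{krsek}. For two marginals, \citet{bs} replaced it by finiteness almost everywhere. Their proof uses the fact that the integral of $u_1(s_1)+u_2(s_2)$, when defined, does not depend on the coupling. This is false for three summands \citep{simons}.

We work instead with partial plans, which \citet{bls} used to describe the two-marginal dual value. Our trimming step is a variant of theirs. Our completion step resembles the absorbing method for hypergraph matchings \citep{rrs}. The use of Koml\'os' theorem to take limits of dual variables follows \citet{bs}, and condition (I) below is in the spirit of \citet{ambrosio}.

\section{Distributionally-robust learning on general spaces}

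\subsection{A problem with removing compactness}

The theorem of \citet{frogner} asserts that there is no duality gap whenever the decision set is nonempty. It becomes false if compactness is simply deleted.

\begin{example}\label{ex:noncompact}
Let $\X=[1,\infty)$, with feature density $x^{-2}$, and let $\Y=\{0,1\}$, with unrestricted label probabilities. The only labeled point is $(1,0)$. Take the continuous loss $\ell(x,y)=x^2y$ and the metric
\[
c((x,y),(x',y'))=\min\{|x-x'|,1\}+|xy-x'y'|.
\]
The smallest feasible radius is $\eps_0=\E\min\{X-1,1\}$. At that radius every label must be $0$, so the worst-case loss is $0$.

At radius $\eps_0+\Delta$, with $\Delta>0$, the adversary can give label $1$ to the interval $[R,e^\Delta R]$ for any $R\ge1$. This yields expected loss $(e^\Delta-1)R$, so the worst-case loss is infinite. A dual point of finite value would bound the worst-case loss by an affine function of the radius. Hence the dual value at $\eps_0$ is $+\infty$.
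\end{example}

A general theorem must therefore account for both the smallest radius and the growth of the loss.

\subsection{Constraining the adversary}

Let $\PX$ be the distribution of the unlabeled data. Intervals for label probabilities generalize to finite measures $\Plo\le\Pup$ on $\Y$ with $\Plo(\Y)\le1\le\Pup(\Y)$. Let $\U$ be the set of probability measures $\mu$ on $\Z$ whose marginals satisfy
\[
\mu_\X=\PX,\qquad \Plo\le\mu_\Y\le\Pup .
\]
The \textbf{decision set} at radius $\eps$ is $\{\mu\in\U:\W_c(\mu,\nu)\le\eps\}$.

We call the label bounds \textbf{nondegenerate} if $\Plo=\Pup$ or $\Plo(\Y)<1<\Pup(\Y)$. This can always be arranged without changing $\U$. If one bound has mass one, it is the only admissible label marginal, and the other bound can be replaced by it.

\subsection{Problem formulation and duality}

The \textbf{worst-case expected loss} is
\begin{equation}\label{eq:primal}
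f(\eps)=\sup\{\mu(\ell):\mu\in\U,\ \W_c(\mu,\nu)\le\eps\}.
\end{equation}
The dual variables are a number $\alpha\ge0$ and \textbf{potentials} $\phi\in L^1(\PX)$, $\lambda\in L^1(\Pup)$ and $\beta\in L^1(\nu)$. Potentials are defined everywhere and take values in $(-\infty,\infty]$. A dual point is feasible if
\begin{equation}\label{eq:constraint}
\phi(x)+\lambda(y)+\beta(z')\ \ge\ \ell(x,y)-\alpha\,c((x,y),z')\qquad\text{for all }x,y,z'.
\end{equation}
The dual value is
\begin{equation}\label{eq:dual}
g(\eps)=\inf\bigl\{\alpha\eps+\PX(\phi)+\Pup(\lambda^+)-\Plo(\lambda^-)+\nu(\beta):\ \eqref{eq:constraint}\text{ holds}\bigr\}.
\end{equation}
Section~\ref{sec:guarantee} shows that this is the dual of \citet{frogner} in their setting. Define the \textbf{critical radius} and the \textbf{growth rate}, both in $[0,\infty]$, by
\[
\eps_0=\inf\{\eps\ge0:f(\eps)>-\infty\},\qquad
\kappa=\inf\{\alpha\ge0:\eqref{eq:constraint}\text{ holds for some potentials}\}.
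\]
If $\ell$ is bounded below, then $\eps_0$ is the infimum of the radii with a nonempty decision set. If $\ell$ is bounded above, or more generally if $\ell(x,y)\le\phi(x)+\lambda(y)$ for some potentials, then $\kappa=0$.

The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}[Strong duality]\label{thm:main}
Let $\X$ and $\Y$ be Polish spaces and let $\nu$ be any probability measure on $\Z$. Let $c:\Z\times\Z\to[0,\infty)$ and $\ell:\Z\to\R$ be Borel.
\begin{enumerate}
\item[(a)] \textbf{Exact dual value.} For every $\eps>\eps_0$,
\begin{equation}\label{eq:formula}
g(\eps)=\sup_{\eps_0<t\le\eps}\bigl\{f(t)+\kappa\,(\eps-t)\bigr\},
\end{equation}
where $\infty\cdot0=0$. In particular, $f(\eps)=g(\eps)$ if $\kappa=0$. If $\kappa<\infty$, then $f(\eps)=g(\eps)=-\infty$ for every $\eps<\eps_0$.

\item[(b)] \textbf{Dual attainment.} Suppose that $\eps_0<\infty$, that the label bounds are nondegenerate, and that one of the following holds:
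\begin{enumerate}
\item[(I)] $c+\ell^-$ is integrable with respect to $\PX\otimes\Pup\otimes\nu$;
\item[(F)] $\Y$ is finite and $\nu$ is finitely supported.
\end{enumerate}
Then $f(\eps)=g(\eps)$ for every $\eps>\eps_0$, whatever the value of $\kappa$, and the infimum in \eqref{eq:dual} is attained when it is finite. The decision set is empty for $\eps<\eps_0$. If $f(\eps_0)$ is finite, the dual at radius $\eps_0$ has a feasible point of value $f(\eps_0)$ if and only if
\begin{equation}\label{eq:slope}
\sup_{t>\eps_0}\frac{f(t)-f(\eps_0)}{t-\eps_0}<\infty .
\end{equation}

\item[(c)] \textbf{Critical radius and primal attainment.} Suppose that $\kappa<\infty$. Suppose also that $\Y$ is countable, or that $c$ is lower semicontinuous and $\ell$ is upper semicontinuous. If $\kappa=0$ or $\eps=\eps_0$, then $f(\eps)=g(\eps)$, and the supremum in \eqref{eq:primal} is attained when it is finite.
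\end{enumerate}
\end{theorem}

For classification with a loss bounded above, part (c) gives duality at every radius, with no further condition on the features, the center, the cost or the loss. For unbounded losses, recall that $f$ is concave. When it is finite at $\eps>\eps_0$, formula \eqref{eq:formula} says that there is no gap at $\eps$ exactly when the left derivative of $f$ there is at least $\kappa$.

The theorem contains that of \citet{frogner}. An upper semicontinuous loss on a compact space is bounded above, so part (c) gives their identity. Their attainment hypothesis, as used in their proof, is a plan of cost less than $\eps$ whose label probabilities lie strictly inside every nontrivial interval. This forces nondegenerate bounds. If the value is finite, part (b) then shows that $\eps>\eps_0$ and gives a minimizer.

\section{Analysis}

\subsection{Multi-marginal transport with Borel costs}

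Let $\boldsymbol\mu=(\mu_1,\dots,\mu_n)$ be probability measures on $S_1,\dots,S_n$, with $n\ge2$. For $\psi:S\to[0,\infty]$, let $T_\psi(\boldsymbol\mu)$ be the infimum of $\pi(\psi)$ over all couplings $\pi$ of $\boldsymbol\mu$. Write $\mu_{-j}=\bigotimes_{i\ne j}\mu_i$, and put
\[
p_j=\operatorname*{ess\,sup}_{s_j}\ \mu_{-j}\{\psi(s_j,\cdot)=\infty\},
\]
where the essential supremum is taken with respect to $\mu_j$.

\begin{theorem}[Multi-marginal duality]\label{thm:mot}
Suppose that $p_1+\dots+p_n<1$, which holds in particular if $\psi$ is finite $\bigotimes_j\mu_j$-almost everywhere.
\begin{enumerate}
\item[(i)] If $\gamma^m$ are finite nonnegative measures on $S$ with $\|\gamma^m_j-\mu_j\|\to0$ for every $j$, then $T_\psi(\boldsymbol\mu)\le\liminf_m\gamma^m(\psi)$.
\item[(ii)] We have
\[
T_\psi(\boldsymbol\mu)=\lim_{m\to\infty}T_{\psi\wedge m}(\boldsymbol\mu)
=\sup\Bigl\{\sum_j\mu_j(v_j):v_j\text{ bounded},\ \oplus v\le\psi\Bigr\}.
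\]
\end{enumerate}
\end{theorem}

For $n=2$ and $p_1=p_2=0$, part (ii) is the duality theorem of \citet{bs}. They remark in their Section~1.3 that they know no direct proof of its first equality. Appendix~\ref{app:mot} gives one for every $n$.

The proof has two steps. First, mass that a partial plan leaves unmatched can be exchanged, coordinate by coordinate, with a small sample of the matched mass. The price at each point is only a quantile of the cost, which is finite but may not be integrable. Second, partial plans can be spliced together so that their unmatched mass is small even after weighting by this price.

\subsection{An exact and computable guarantee}\label{sec:guarantee}

Suppose that $\Y$ is finite, with label intervals $[\underline p^{\,y},\overline p^{\,y}]$, and that $\nu=\frac1N\sum_{i=1}^N\delta_{z^i}$. Discard the labels with $\overline p^{\,y}=0$.\footnote{If $\ell$ is bounded above, keeping them does not change the infimum in \eqref{eq:finite}: let $\lambda^y\to\infty$ and use monotone convergence.} Minimizing over $\phi$ turns \eqref{eq:dual} into
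\begin{equation}\label{eq:finite}
\begin{aligned}
g(\eps)=\inf_{\alpha\ge0,\ \beta\in\R^N,\ \lambda\in\R^\Y}\ &\alpha\eps+\frac1N\sum_i\beta^i+\sum_y\bigl(\overline p^{\,y}(\lambda^y)^+-\underline p^{\,y}(\lambda^y)^-\bigr)\\
&+\E^{\PX}\max_{y,i}\bigl[\ell(X,y)-\alpha c((X,y),z^i)-\beta^i-\lambda^y\bigr].
\end{aligned}
\end{equation}
Here the expectation is read as $+\infty$ if the positive part of the integrand is not integrable. This is the finite-dimensional problem that \citet{frogner} solve by stochastic gradient descent, with their two label multipliers equal to $\lambda^+$ and $\lambda^-$. Their question about non-compact spaces has the following answer.

\begin{corollary}\label{cor:finite}
In this setting, let $\X$ be any Polish space, let $c$ and $\ell$ be as in Theorem~\ref{thm:main}, and suppose that the intervals are nondegenerate and $\eps_0<\infty$. Exactly one of the following holds.
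\begin{enumerate}
\item $f=g$ at every radius. For every $\eps>\eps_0$ the value is finite and \eqref{eq:finite} has a minimizer.
\item $g=+\infty$ at every radius, and $f(\eps)=+\infty$ for every $\eps>\eps_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\kappa<\infty$, then $g<\infty$. Parts (a), (c) and (b) of Theorem~\ref{thm:main} cover $\eps<\eps_0$, $\eps=\eps_0$ and $\eps>\eps_0$ respectively. If $\kappa=\infty$, the dual is infeasible, and part (b) gives $f=+\infty$ above $\eps_0$.
\end{proof}

Thus the behavior seen in Example~\ref{ex:noncompact} is the only obstruction. If the worst-case loss is finite at one radius above $\eps_0$, the guarantee \eqref{eq:finite} is exact at all radii.

\section{Examples}

\subsection{How important is the growth rate?}

Outside conditions (I) and (F), the gap in \eqref{eq:formula} can be positive and finite, even for a Lipschitz loss and a metric cost.

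\begin{example}
Let $\X=\Y=\R$ and let $\PX=\Plo=\Pup$ be the standard Cauchy law. Let $\nu$ be the law of $(V,V)$ with $V$ Cauchy. Take $c=|x-x'|+|y-y'|$ and $\ell=(x-y)^+$. Then $\eps_0=0$.

Every member of the decision set satisfies $\E|X-Y|\le\eps$. Clipping $X$ and $Y$ to $[-M,M]$ gives two variables with equal means, and their difference is dominated by $|X-Y|$. Hence $\E(X-Y)=0$, and so $0\le f(\eps)\le\eps/2$.

The choice $\alpha=1$, $\phi=\lambda=0$, $\beta=\ell$ satisfies \eqref{eq:constraint}. If $\alpha<1$, fixing $y$ and $z'$ in \eqref{eq:constraint} gives $\phi(x)\ge(1-\alpha)x-C$ for large $x$, which contradicts integrability. So $\kappa=1$, and \eqref{eq:formula} gives $g(\eps)=\eps$. There is a gap at every positive radius.
\end{example}

\subsection{What happens at the critical radius?}

Condition \eqref{eq:slope} can fail for continuous data on a compact space.

\begin{example}
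Let $\PX$ be uniform on $[0,1]$, and let $\Y=\{0,1\}$, with unrestricted label probabilities. Take $\nu=\delta_{(0,0)}$, $c=\max\{|x-x'|,|y-y'|\}$ and $\ell=y$. Then $\eps_0=1/2$, and giving label $1$ to $x$ costs an additional $1-x$. Hence $f(\eps_0+\Delta)=\sqrt{2\Delta}$ for $0\le\Delta\le1/2$. There is no gap at $\eps_0$, but there is no dual minimizer either.
\end{example}

With uncountably many labels, semicontinuity cannot be dropped from part (c).

\begin{example}\label{ex:diagonal}
Let $\X=\Y=[0,1]$, with both marginals fixed and uniform, and let $\nu$ be uniform on the diagonal. Take $c=|x-x'|+|y-y'|$ and $\ell=\mathbf 1\{x\ne y\}$. Then $\kappa=\eps_0=0$ and $f(0)=0$. For $0<t\le x\le1$, the constraint \eqref{eq:constraint} gives
\[
\phi(x)+\lambda(x-t)+\beta(x,x)\ge1-\alpha t .
\]
Integrating over $x\in[t,1]$ and letting $t\downarrow0$ shows that $g\ge1$ at every radius, including $0$.
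\end{example}

\subsection{Can the cost be infinite?}

Both examples here adapt Example~2.5 of \citet{kellerer}.

In Example~\ref{ex:diagonal}, redefine $c((x,y),z')=\infty$ whenever $y>x$ and $z'\ne(x,y)$. A distribution at finite distance from $\nu$ now has $Y\le X$. Since the marginals agree, $Y=X$ almost surely. So $f=0$ at every radius, while the proof that $g\ge1$ is unchanged. Finiteness of $c$ therefore cannot be dropped from Theorem~\ref{thm:main}.

The constant $1$ in Theorem~\ref{thm:mot} cannot be increased. Take uniform marginals on $[0,1]$ and $\delta\in(0,1)$. Let $\psi=0$ if $s_1>\delta$ or $s_2<s_1$, let $\psi=1$ if $s_2=s_1\le\delta$, and let $\psi=\infty$ otherwise. Then $\sum_jp_j\le1+(n-1)\delta$. A coupling of finite cost has $s_2=s_1$ almost surely on $\{s_1\le\delta\}$, so $T_\psi=\delta$. The partial plans with $s_2=s_1-1/m$ have cost zero and marginals converging to the uniform law. So (i) fails, and the supremum in (ii) is $0$.

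\section{Application: unbounded features and active learning}

Consider logistic regression on $\X=\R^d$ with labels $\pm1$, an empirical center, and the cost $\|x-x'\|+\frac12|y-y'|$ used by \citet{frogner}. The decision set is nonempty at some radius exactly when $\PX$ has a finite first moment. In that case $\ell\le\log2+\|\theta\|\|x\|$ gives $\kappa=0$. So \eqref{eq:finite} is exact at every radius, and every nonempty decision set contains a worst-case distribution. For nondegenerate intervals, a dual minimizer exists whenever $\eps>\eps_0$.

The active learning rule of \citet{frogner} scores a candidate $x_*$ by solving \eqref{eq:primal} with $\ell(x,y)=-\mathbf 1\{x=x_*\}\,I(x,y)$, where $I\ge0$ measures the impact of a label. This loss is not upper semicontinuous in general, and they appeal to an approximation to justify the dual. It is Borel and bounded above, so Theorem~\ref{thm:main}(c) applies to it directly.

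\section{Conclusion}

We have computed the dual value of Wasserstein DRL with marginal constraints, above the critical radius, on arbitrary Polish spaces and for arbitrary finite Borel data. A gap there is caused only by the growth of the loss, and \eqref{eq:formula} gives its size. For finitely many labels and an empirical center, Corollary~\ref{cor:finite} settles the non-compact case at all radii.

We have not characterized dual attainment when both (I) and (F) fail. Our arguments are also qualitative. They give no convergence rate for stochastic gradient descent on \eqref{eq:finite}.

\appendix

\section{Proof of strong duality}\label{app:main}

The proof starts from Kellerer's duality theorem for bounded costs \citep[Theorem~2.14]{kellerer}.

\begin{theorem}[Kellerer]\label{thm:kellerer}
Let $\mu_1,\dots,\mu_n$ be Borel probability measures on Polish spaces, and let $\psi:S\to[0,m]$ be Borel, with $m<\infty$. Then $T_\psi(\boldsymbol\mu)$ is the supremum of $\sum_j\mu_j(v_j)$ over bounded Borel functions $v_j$ with $\oplus v\le\psi$.\footnote{The theorem is usually stated for integrable $v_j$ with values in $[-\infty,\infty)$. Such functions satisfy $\sum_j\sup v_j\le m$. Add constants summing to zero so that every $v_j\le m/n$, and replace $v_j$ by $\max\{v_j,-m\}$. This preserves feasibility and does not decrease the objective.}
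\end{theorem}

We also use three classical facts.
\begin{itemize}
\item \emph{Mazur's lemma.} A bounded sequence $(x^m)$ in a Hilbert space has forward convex combinations, that is, elements of $\operatorname{conv}\{x^m,x^{m+1},\dots\}$, which converge in norm.
\item \emph{Koml\'os' theorem} \citep{komlos}. A bounded sequence in $L^1$ of a finite measure has a subsequence whose Ces\`aro means converge almost everywhere to an integrable function.
\item \emph{The minimax theorem} \citep{kyfan}. Let $K$ be a nonempty compact convex set in a Hausdorff topological vector space, and let $V$ be a nonempty convex set. If $L:K\times V\to\R$ is affine in each variable and continuous in the first, then $\inf_V\max_KL=\max_K\inf_VL$.
\end{itemize}
Finally, we use Theorem~\ref{thm:mot}, whose proof in Appendix~\ref{app:mot} does not depend on the results proved here.

\subsection{Transport with bounds on the marginals}

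Let $S=S_1\times\dots\times S_n$. On each $S_j$ fix finite measures $\rlo_j\le\rup_j$ with $\rlo_j(S_j)\le1\le\rup_j(S_j)$, and assume that $\rlo_1=\rup_1$. Let $K$ be the set of tuples $\boldsymbol\rho$ of measures with $\rlo_j\le\rho_j\le\rup_j$ for all $j$. Through densities, $K$ is a convex weak$^*$ compact subset of $\prod_jL^\infty(\rup_j)$. Let $\Pi$ be the nonempty set of probability measures on $S$ whose marginals form an element of $K$.

A \emph{potential} is now a tuple $u$ of $\rup_j$-integrable functions $u_j:S_j\to(-\infty,\infty]$. Put
\[
J(u)=\sum_j\bigl[\rup_j(u_j^+)-\rlo_j(u_j^-)\bigr]=\max_{\boldsymbol\rho\in K}\sum_j\rho_j(u_j),
\qquad D(r)=\inf\{J(u):\oplus u\ge r\}.
\]
For every $\pi\in\Pi$, the function $\oplus u$ is $\pi$-integrable and
\begin{equation}\label{eq:weak}
\pi(\oplus u)\le J(u).
\end{equation}

\begin{proposition}\label{prop:box}
If $r:S\to\R$ satisfies $r\le\oplus w$ for some potential $w$, then $D(r)=\sup_{\pi\in\Pi}\pi(r)$.
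\end{proposition}

\begin{proof}
The inequality $\ge$ follows from \eqref{eq:weak}. For the converse we may take every $w_j\ge0$. Put
\[
\psi=\oplus w-r\ge0,\qquad A_m=\sup_{\pi\in\Pi}\pi\bigl(\oplus w-(\psi\wedge m)\bigr),\qquad A=\lim_mA_m .
\]
The sequence $A_m$ is nonincreasing and at most $J(w)$. We make two claims: $D(r)\le A$, and $A\le\sup_{\pi\in\Pi}\pi(r)$.

For the first claim, let $V$ be the set of bounded potentials $v$ with $\oplus v\ge-(\psi\wedge m)$. Apply the minimax theorem to $L(\boldsymbol\rho,v)=\sum_j\rho_j(w_j+v_j)$ on $K\times V$. Since $\oplus(w+v)\ge r$, we have $\inf_V\max_KL\ge D(r)$.

If some $\rho_j$ has mass different from $1$, then moving a constant between $v_j$ and $v_1$ shows that $\inf_VL(\boldsymbol\rho,\cdot)=-\infty$. Otherwise Theorem~\ref{thm:kellerer} gives
\[
\inf_VL(\boldsymbol\rho,\cdot)=\sum_j\rho_j(w_j)-T_{\psi\wedge m}(\boldsymbol\rho).
\]
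Hence $\max_K\inf_VL=A_m$, and $D(r)\le A_m$ for every $m$.

For the second claim, assume that $A>-\infty$. Choose $\pi^m\in\Pi$ with
\[
\pi^m(\psi\wedge m)\le\pi^m(\oplus w)-A+1/m\le C:=J(w)-A+1 .
\]
Let $\gamma^m$ be the restriction of $\pi^m$ to $\{\psi\le m\}$. Then
\begin{equation}\label{eq:restrict}
\|\pi^m-\gamma^m\|\le C/m,\qquad \gamma^m(\psi)\le\pi^m(\oplus w)-A+1/m .
\end{equation}
Both inequalities survive forward convex combinations of the pairs $(\pi^m,\gamma^m)$. The densities $d\pi^m_j/d\rup_j$ take values in $[0,1]$, so by Mazur's lemma we may assume that they converge in $L^2(\rup_j)$. Their limits define a tuple $\boldsymbol\mu\in K$ of probability measures. We have $\|\gamma^m_j-\mu_j\|\to0$, and $\pi^m(\oplus w)\to\sum_j\mu_j(w_j)$ by dominated convergence.

The function $\psi$ is finite $\bigotimes_j\mu_j$-almost everywhere. Theorem~\ref{thm:mot}(i) and \eqref{eq:restrict} give $T_\psi(\boldsymbol\mu)\le\sum_j\mu_j(w_j)-A$. Equivalently, the supremum of $\pi(r)$ over couplings of $\boldsymbol\mu$ is at least $A$. These couplings belong to $\Pi$.
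\end{proof}

\subsection{Limits of potentials}

\begin{lemma}\label{lem:compact}
Suppose that for each $j$ either $\rlo_j=\rup_j$ or $\rlo_j(S_j)<1<\rup_j(S_j)$. Let $b:S\to[0,\infty)$, and suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $b$ is integrable with respect to $\bigotimes_j\rup_j$;
\item[(ii)] $\rup_2,\dots,\rup_n$ are finitely supported, and $\pi(b)<\infty$ for some $\pi\in\Pi$.
\end{enumerate}
Let $u^m$ be potentials with $\oplus u^m\ge-b$ and $\limsup_mJ(u^m)\le A<\infty$. Then there is a potential $u$ with $\oplus u\ge\liminf_m\oplus u^m$ everywhere and $J(u)\le A$.
\end{lemma}

\begin{proof}
Throughout, $C$ denotes constants that do not depend on $m$.

\emph{Case (i).} Let $d_j=\rup_j-\rlo_j$. Choose $t_j\in(0,1)$ so that $\rho_j=\rlo_j+t_jd_j$ is a probability measure. Then $t_j\rup_j\le\rho_j\le\rup_j$. With $e^m_j=\rho_j(u^m_j)$ we have
\[
J(u^m)=\sum_je^m_j+\sum_j\Bigl[(1-t_j)\,d_j\bigl((u^m_j)^+\bigr)+t_j\,d_j\bigl((u^m_j)^-\bigr)\Bigr].
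\]
Integrating $\oplus u^m\ge-b$ against $\bigotimes_j\rho_j$ bounds $\sum_je^m_j$ from below. Hence $\sum_je^m_j$ and all the numbers $d_j(|u^m_j|)$ are bounded.

Integrating over all coordinates except the $j$th gives
\[
u^m_j-e^m_j\ge-b_j-C,\qquad\text{where } b_j(s_j)=\int b(s_j,\cdot)\,d\rho_{-j}.
\]
The function $b_j$ is $\rho_j$-integrable, and the left side has $\rho_j$-mean zero. So $u^m_j-e^m_j$ is bounded in $L^1(\rho_j)$, and therefore in $L^1(\rup_j)$.

If $d_j\ne0$, then $|e^m_j|\,d_j(S_j)\le d_j(|u^m_j|)+d_j(|u^m_j-e^m_j|)$ shows that $e^m_j$ is bounded. To the coordinates with $d_j=0$ we may add constants summing to zero, which changes neither $\oplus u^m$ nor $J(u^m)$. Use this to make their means equal. These means are then bounded as well, because $\sum_je^m_j$ is. Thus every $u^m_j$ is bounded in $L^1(\rup_j)$ and satisfies $u^m_j\ge-b_j-C$.

Apply Koml\'os' theorem on the disjoint union of the $S_j$. Let $u_j$ be the limit of the resulting Ces\`aro means where it exists and is finite, and let $u_j=+\infty$ on the remaining null set. Then $u$ is a potential, and $\oplus u\ge\liminf_m\oplus u^m$ everywhere. Fatou's lemma gives $\sum_j\rho'_j(u_j)\le A$ for every $\boldsymbol\rho'\in K$. So $J(u)\le A$.

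\emph{Case (ii).} For $j\ge2$ we may replace $S_j$ by the finite support of $\rup_j$, and set $u_j=+\infty$ off the support at the end. The sets
\[
E_M=\{s\in S:\ b(s_1,s')\le M\text{ for all }s'\in S_2\times\dots\times S_n\}
\]
increase to $S$ as $M\to\infty$.

We may assume that $\pi_j$ charges every point of $S_j$, for each $j\ge2$. Indeed, suppose that $\pi_j(\{p\})=0$. Then $\rlo_j\ne\rup_j$, so $\rlo_j(S_j)<1$, and some point $p'$ has $\pi_j(\{p'\})>\rlo_j(\{p'\})$. Choose $M$ with $\pi(E_M\cap\{s_j=p'\})>0$. For a small fraction of the mass in this set, change the $j$th coordinate to $p$. The new measure lies in $\Pi$, integrates $b$, and charges $p$ together with all points charged before. Repeat this finitely many times.

Now fix $M$ so that $\pi(E_M\cap\{s_j=p\})>0$ for all $j\ge2$ and $p\in S_j$. Take $s$ in this set with $u^m_1(s_1)<\infty$. Let $\tilde s$ be obtained from $s$ by changing the $j$th coordinate to any $p'\in S_j$. Then
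\[
u^m_j(p)-u^m_j(p')=(\oplus u^m)(s)-(\oplus u^m)(\tilde s)\le(\oplus u^m+b)(s)+M .
\]
The function $\oplus u^m+b$ is nonnegative, and its $\pi$-integral is at most $J(u^m)+\pi(b)\le C$. Averaging over $s$ gives $u^m_j(p)-u^m_j(p')\le C$. Consequently
\[
(\oplus u^m)(s)\ge-\min_{s'}b(s_1,s')-C\qquad\text{for all }s\in S.
\]
The right side depends only on $s_1$. It is integrable with respect to $\rup_1=\pi_1$, because $\pi(b)<\infty$. So case (i) applies with this new lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $S=\X\times\Y\times\Z$, with first marginal $\PX$, second marginal between $\Plo$ and $\Pup$, and third marginal $\nu$. Then
\[
g(\eps)=\inf_{\alpha\ge0}\{\alpha\eps+D(\ell-\alpha c)\}.
\]
For $\alpha\ge0$ put
\[
\Pi_0=\{\pi\in\Pi:\pi(c+\ell^-)<\infty\},\qquad H(\alpha)=\sup_{\pi\in\Pi_0}\{\pi(\ell)-\alpha\pi(c)\}.
\]

\paragraph{Preliminaries.}
Every $\pi\in\Pi_0$ satisfies $-\infty<\pi(\ell)\le f(\pi(c))$. Conversely, suppose that $\mu$ is in the decision set at radius $t$ and $\mu(\ell)>-\infty$. For every $\eta>0$ there is then $\pi\in\Pi_0$ with $\pi(\ell)=\mu(\ell)$ and $\pi(c)\le t+\eta$. Therefore
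\begin{equation}\label{eq:legendre}
\eps_0=\inf_{\pi\in\Pi_0}\pi(c),\qquad H(\alpha)=\sup_{t\ge0}\{f(t)-\alpha t\}.
\end{equation}
By \eqref{eq:weak} we have $H(\alpha)\le D(\ell-\alpha c)$, and hence $f\le g$. Both $f$ and $g$ are nondecreasing. Mixing couplings shows that $\W_c(\cdot,\nu)$ is convex, so $f$ is concave. In particular, $f$ is either finite on all of $(\eps_0,\infty)$ or equal to $+\infty$ on all of it.

Let $\alpha>\kappa$. Choose $\alpha'\in(\kappa,\alpha)$ and a potential $w$ with $\ell-\alpha'c\le\oplus w$. Then $(\alpha-\alpha')c\le\oplus w-(\ell-\alpha c)$. If $\ell-\alpha c$ is $\pi$-integrable, it follows that $c$ is, and then that $\ell$ is. So
\begin{equation}\label{eq:domain}
\pi\in\Pi,\quad\alpha>\kappa,\quad\pi(\ell-\alpha c)>-\infty\quad\Longrightarrow\quad\pi\in\Pi_0 .
\end{equation}
Proposition~\ref{prop:box} now gives $D(\ell-\alpha c)=H(\alpha)<\infty$ for $\alpha>\kappa$. For $\alpha<\kappa$ we have $D(\ell-\alpha c)=\infty$. If $\kappa<\infty$, we also have $D(\ell-\kappa c)\ge H(\kappa)\ge H(\alpha)$ for every $\alpha>\kappa$. Consequently
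\begin{equation}\label{eq:gH}
g(\eps)=\inf_{\alpha\ge\kappa}\{\alpha\eps+H(\alpha)\}<\infty\qquad\text{if }\kappa<\infty .
\end{equation}

\paragraph{Part (a).}
Let $F(\eps)$ be the right side of \eqref{eq:formula}. If $\kappa=\infty$, then $F$ and $g$ both equal $+\infty$ on $(\eps_0,\infty)$. Assume now that $\kappa<\infty$.

For $\alpha\ge\kappa$ and $\eps_0<t\le\eps$, equation \eqref{eq:legendre} gives
\[
\alpha\eps+H(\alpha)\ge f(t)+\alpha(\eps-t)\ge f(t)+\kappa(\eps-t).
\]
So $g\ge F$ by \eqref{eq:gH}. It follows that $F$ is finite on $(\eps_0,\infty)$. It is concave there because $f$ is, and $F(\eps)-\kappa\eps$ is nondecreasing. Hence $F$ has a supergradient $\alpha\ge\kappa$ at $\eps$, and
\[
f(t)\le F(t)\le F(\eps)+\alpha(t-\eps)\qquad\text{for }t>\eps_0 .
\]
The outer inequality extends to $t=\eps_0$ because $f$ is nondecreasing, and it is trivial for $t<\eps_0$. Thus $\alpha\eps+H(\alpha)\le F(\eps)$, which proves \eqref{eq:formula}.

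Let $\eps<\eps_0$. If $\eps_0=\infty$, then $\Pi_0$ is empty and $H=-\infty$. Otherwise fix $\alpha_1>\kappa$, and note that $H(\alpha)\le H(\alpha_1)-(\alpha-\alpha_1)\eps_0$ for $\alpha\ge\alpha_1$. In both cases \eqref{eq:gH} gives $g(\eps)=-\infty$.

\paragraph{Part (b).}
We claim that for every $\alpha\ge0$ with $H(\alpha)<\infty$ there is a potential $u$ with
\begin{equation}\label{eq:claim}
\oplus u\ge\ell-\alpha c,\qquad J(u)\le H(\alpha).
\end{equation}
Note that $H(\alpha)>-\infty$, because $\Pi_0$ is nonempty. Put $r_m=(\ell\wedge m)-(\alpha+1/m)c$, which is bounded above. If $\pi\in\Pi$ and $\pi(r_m)>-\infty$, then $\pi\in\Pi_0$, and so $\pi(r_m)\le H(\alpha)$. Proposition~\ref{prop:box} gives potentials $u^m$ with $\oplus u^m\ge r_m$ and $J(u^m)\le H(\alpha)+1/m$.

We have $r_m\ge-b$ for $b=\ell^-+(\alpha+1)c$. Under (I), case (i) of Lemma~\ref{lem:compact} applies. Under (F), case (ii) applies with any $\pi\in\Pi_0$. Since $r_m\to\ell-\alpha c$ pointwise, the lemma proves \eqref{eq:claim}.

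Suppose that $f(\eps)$ is finite. Then the dual at radius $\eps$ has a feasible point of value $f(\eps)$ if and only if some $\alpha\ge0$ satisfies
\begin{equation}\label{eq:support}
f(t)\le f(\eps)+\alpha(t-\eps)\qquad\text{for all }t\ge0 .
\end{equation}
Necessity is weak duality at radius $t$. For sufficiency, \eqref{eq:support} and \eqref{eq:legendre} give $\alpha\eps+H(\alpha)\le f(\eps)$, and we apply \eqref{eq:claim}. If $\eps>\eps_0$, such an $\alpha$ exists because $f$ is concave and nondecreasing. If $\eps=\eps_0$, it exists exactly when \eqref{eq:slope} holds. In the remaining case $f(\eps)=+\infty$, weak duality gives $g(\eps)=+\infty$.

Finally, repeat the proof of \eqref{eq:claim} with $r_m=-c-\ell^-/m$ and $b=c+\ell^-$. Now $\sup_{\pi\in\Pi}\pi(r_m)\le-\eps_0$, so we obtain a potential with $\oplus u\ge-c$ and $J(u)\le-\eps_0$. By \eqref{eq:weak}, every $\pi\in\Pi$ has $\pi(c)\ge\eps_0$. Hence the decision set is empty below $\eps_0$.

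\paragraph{Part (c).}
If $g(\eps)=-\infty$, there is nothing to prove. Otherwise $g(\eps)$ is finite, $\eps\ge\eps_0$ by part (a), and the hypothesis gives $\kappa(\eps-\eps_0)=0$. For $t>\eps$, part (a) and monotonicity give
\[
g(\eps)\le g(t)\le f(t)+\kappa(t-\eps_0).
\]
Letting $t\downarrow\eps$, we find $\pi^m\in\Pi_0$ with
\begin{equation}\label{eq:sequence}
\limsup_m\pi^m(c)\le\eps,\qquad\liminf_m\pi^m(\ell)\ge g(\eps).
\end{equation}
We will construct $\mu\in\U$ with $\W_c(\mu,\nu)\le\eps$ such that
\begin{equation}\label{eq:limit}
\sup\{\pi(\ell-\alpha c):\pi\text{ couples }\mu\text{ and }\nu\}\ge g(\eps)-\alpha\eps\qquad\text{for all }\alpha>\kappa .
\end{equation}
This suffices. By \eqref{eq:domain}, a coupling with $\pi(\ell-\alpha c)>-\infty$ lies in $\Pi_0$, so its cost is at least $\eps_0$. Hence $\mu(\ell)\ge g(\eps)-\alpha(\eps-\eps_0)$. Letting $\alpha\downarrow\kappa$ gives $\mu(\ell)\ge g(\eps)\ge f(\eps)$, so $\mu$ is optimal and there is no gap.

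In the two constructions below, $\mu$ does not depend on $\alpha$. Given $\alpha>\kappa$, we write $r=\ell-\alpha c$ and choose a nonnegative potential $w$ with $r\le\oplus w$.

\emph{Semicontinuous data.} The set $\Pi$ is tight and weakly closed, so a subsequence of $\pi^m$ converges weakly to some $\pi\in\Pi$. Let $\mu$ be its marginal on $\X\times\Y$. Lower semicontinuity gives $\pi(c)\le\eps$. For every $M>0$, the map $\pi'\mapsto\pi'(r\wedge M)$ is weakly upper semicontinuous. Moreover,
\[
\sup_{\pi'\in\Pi}\pi'\bigl((r-M)^+\bigr)\le\sum_{j=1}^3\rup_j\bigl((w_j-M/3)^+\bigr)\longrightarrow0\qquad\text{as }M\to\infty .
\]
So $\pi'\mapsto\pi'(r)$ is upper semicontinuous on $\Pi$, and \eqref{eq:sequence} gives \eqref{eq:limit}.

\emph{Countable $\Y$.} Let $\mu^m$ be the marginal of $\pi^m$ on $\X\times\Y$. It has a density $q^m$ with values in $[0,1]$ with respect to the product of $\PX$ and counting measure, and $\|q^m\|_{L^2}\le1$. Forward convex combinations preserve \eqref{eq:sequence}, so we may assume that $q^m$ converges in $L^2$. Since $\PX(q^m(\cdot,y))\le\Pup(\{y\})$ and these bounds are summable, $q^m$ also converges in $L^1$. Thus $\|\mu^m-\mu\|\to0$ for some $\mu\in\U$.

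Apply Theorem~\ref{thm:mot}(i) on $\Z\times\Z$, with marginals $(\mu,\nu)$ and $\gamma^m=\pi^m$. The choice $\psi=c$ gives $\W_c(\mu,\nu)\le\eps$. For the choice $\psi=\oplus w-r$, dominated convergence gives $\pi^m(\oplus w)\to(\mu\otimes\nu)(\oplus w)$, and so
\[
T_\psi(\mu,\nu)\le(\mu\otimes\nu)(\oplus w)-g(\eps)+\alpha\eps .
\]
This is \eqref{eq:limit}. \qed

\section{Proof of multi-marginal duality}\label{app:mot}

Call a nonnegative measure $\gamma$ on $S$ a \emph{partial plan} if $\gamma_j\le\mu_j$ for all $j$. Choose $\vartheta_j>p_j$ with $\vartheta=\sum_j\vartheta_j<1$, and define
\[
a_j(s_j)=\inf\bigl\{t\in\N:\mu_{-j}\{\psi(s_j,\cdot)>t\}\le\vartheta_j\bigr\}.
\]
Each $a_j$ is Borel, at least $1$, and finite $\mu_j$-almost everywhere.

\begin{lemma}[Completing a partial plan]\label{lem:complete}
There is $\delta_0>0$ such that every partial plan $\gamma$ with $\gamma(S)\ge1-\delta_0$ satisfies
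\[
T_\psi(\boldsymbol\mu)\le\gamma(\psi)+\sum_j(\mu_j-\gamma_j)(a_j).
\]
\end{lemma}

\begin{proof}
Put $\chi=(1-\vartheta)/2$. Choose $\delta_0\in(0,1)$ so small that
\[
\vartheta\,(1-\delta_0)^{-(n-1)}\le1-\chi,\qquad(n-1)\delta_0\le\chi(1-\delta_0).
\]
Let $\delta=1-\gamma(S)$. If $\delta=0$, then $\gamma$ is already a coupling, so assume that $\delta>0$.

Let $\xi^0,\dots,\xi^{n-1}$ be independent random elements of $S$ under a probability $P$. Give $\xi^0$ the law $\bigotimes_j\bigl((\mu_j-\gamma_j)/\delta\bigr)$, and give each of the others the law $\gamma/(1-\delta)$. Rearrange their coordinates into new points $\zeta^1,\dots,\zeta^n$ by
\[
\zeta^i_j=\xi^{(j-i)\bmod n}_j .
\]
Thus $\zeta^i_i=\xi^0_i$, and the other coordinates of $\zeta^i$ come from distinct points among $\xi^1,\dots,\xi^{n-1}$. Given $\xi^0$, these other coordinates are independent, and their joint law is at most $(1-\delta)^{-(n-1)}\mu_{-i}$. By the definition of $a_i$ and a union bound, the event
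\[
G=\{\psi(\zeta^i)\le a_i(\xi^0_i)\text{ for all }i\}
\]
satisfies $P(G\mid\xi^0)\ge1-\vartheta(1-\delta)^{-(n-1)}\ge\chi$ almost surely.

Let $Q$ have density $\mathbf 1_G/P(G\mid\xi^0)\le1/\chi$ with respect to $P$. Under $Q$ the law of $\xi^0$ is unchanged, and $\Law_Q(\xi^k)\le\gamma/(\chi(1-\delta))$ for $k\ge1$. Define
\[
\pi=\Bigl[\gamma-\delta\sum_{k=1}^{n-1}\Law_Q(\xi^k)\Bigr]+\delta\sum_{i=1}^n\Law_Q(\zeta^i).
\]
By the choice of $\delta_0$, the bracket is a nonnegative measure bounded by $\gamma$.

For each $j$, the list $\zeta^1_j,\dots,\zeta^n_j$ is a permutation of $\xi^0_j,\dots,\xi^{n-1}_j$. Hence $\pi_j=\gamma_j+\delta\Law_Q(\xi^0_j)=\mu_j$, and $\pi$ is a coupling. Since $Q(G)=1$,
\[
\pi(\psi)\le\gamma(\psi)+\delta\sum_i\E^Q a_i(\xi^0_i)=\gamma(\psi)+\sum_i(\mu_i-\gamma_i)(a_i).\qedhere
\]
\end{proof}

\begin{lemma}[Splicing partial plans]\label{lem:splice}
Let $\gamma^m$ be as in Theorem~\ref{thm:mot}(i), and suppose that $L=\liminf_m\gamma^m(\psi)<\infty$. For every $\eta>0$ there is a partial plan $\gamma$ with
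\[
\gamma(\psi)\le L+\eta,\qquad\sum_j(\mu_j-\gamma_j)(a_j)\le\eta .
\]
\end{lemma}

\begin{proof}
We first describe how to trim a finite measure $\sigma$ on $S$ against finite measures $\tau_j$ on $S_j$. Let $k_j=d(\sigma_j\wedge\tau_j)/d\sigma_j$, which takes values in $[0,1]$. Let $\sigma'$ have density $\min_jk_j(s_j)$ with respect to $\sigma$. Since $1-\min_jk_j\le\sum_j(1-k_j)$,
\begin{equation}\label{eq:trim}
\sigma'\le\sigma,\qquad\sigma'_j\le\tau_j,\qquad\sigma(S)-\sigma'(S)\le\sum_j\|\sigma_j-\tau_j\|.
\end{equation}
After passing to a subsequence and trimming against the $\mu_j$, we may assume that the $\gamma^m$ are partial plans of finite cost, with $\gamma^m(S)\to1$ and $\limsup_m\gamma^m(\psi)\le L$.

For $t\in\N^n$ let $B_t=\prod_j\{a_j=t_j\}$. These blocks partition $S$, up to a set that is null for every partial plan. Along a diagonal subsequence, $\gamma^m(\psi\mathbf 1_{B_t})$ converges to a limit $L_t$ for every $t$. Fatou's lemma gives $\sum_tL_t\le L$.

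Let $q^m_{t,j}$ be the $\mu_j$-density of the $j$th marginal of $\gamma^m|_{B_t}$. Then $\sum_tq^m_{t,j}\le1$. So the family $(q^m_{t,j})_{t,j}$ has squared norm at most $n$ in the Hilbert sum $\bigoplus_{t,j}L^2(\mu_j)$. Forward convex combinations preserve all the limits above. By Mazur's lemma we may therefore assume that $q^m_{t,j}\to q_{t,j}$ in $L^2(\mu_j)$ for all $t$ and $j$.

Each $q_{t,j}$ is nonnegative and vanishes outside $\{a_j=t_j\}$, and $\sum_tq_{t,j}\le1$. The number $M_t=\mu_j(q_{t,j})=\lim_m\gamma^m(B_t)$ does not depend on $j$. For every $R\in\N$,
\[
\sum_{t\in\{1,\dots,R\}^n}M_t\ge1-\sum_j\mu_j\{a_j>R\}.
\]
Letting $R\to\infty$ gives $\sum_tM_t=1$. Hence $\sum_tq_{t,j}=1$ holds $\mu_j$-almost everywhere.

Choose $\eta_t>0$ with $\sum_t\eta_t=\eta$. For each $t$ separately, trim $\gamma^m|_{B_t}$ against the measures $q_{t,j}\mu_j$, using a large index $m=m(t)$. By \eqref{eq:trim}, we obtain a measure $\sigma^t$ with
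\[
\sigma^t_j\le q_{t,j}\mu_j,\qquad\sigma^t(\psi)\le L_t+\eta_t,\qquad(t_1+\dots+t_n)\bigl(M_t-\sigma^t(S)\bigr)\le\eta_t .
\]
Then $\gamma=\sum_t\sigma^t$ is a partial plan with $\gamma(\psi)\le L+\eta$. Moreover,
\[
\mu_j-\gamma_j=\sum_t(q_{t,j}\mu_j-\sigma^t_j).
\]
The term indexed by $t$ is a nonnegative measure of mass $M_t-\sigma^t(S)$, concentrated on $\{a_j=t_j\}$. So $\sum_j(\mu_j-\gamma_j)(a_j)\le\sum_t\eta_t=\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mot}]
For (i), we may assume that $L=\liminf_m\gamma^m(\psi)$ is finite. Take $0<\eta\le\delta_0$, and let $\gamma$ be given by Lemma~\ref{lem:splice}. Since $a_j\ge1$, we have $\gamma(S)\ge1-\eta$. Lemma~\ref{lem:complete} gives $T_\psi(\boldsymbol\mu)\le L+2\eta$. Let $\eta\downarrow0$.

For (ii), put $L=\lim_mT_{\psi\wedge m}(\boldsymbol\mu)$, so that $L\le T_\psi(\boldsymbol\mu)$. If $L<\infty$, choose couplings $\pi^m$ with $\pi^m(\psi\wedge m)\le L+1/m$. Their restrictions to $\{\psi\le m\}$ have cost at most $L+1/m$ and miss mass at most $(L+1)/m$. Part (i) gives $T_\psi(\boldsymbol\mu)\le L$. Finally, the supremum in (ii) is at most $T_\psi(\boldsymbol\mu)$ by integration, and it is at least every $T_{\psi\wedge m}(\boldsymbol\mu)$ by Theorem~\ref{thm:kellerer}.
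\end{proof}

\end{document}
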